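# A Short Proof of the Exploration Bound for the Constrained Confidence Bound Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jain, Gujar, Zoeter and Narahari state that, with probability $1-\mu=(1-\mu')^{n/2}$, their CCB algorithm explores $n$ workers for at most $8n^2\Delta^{-2}\ln(1/\mu')$ rounds. We prove this without reference to costs, to an optimal set, or to monotonicity of the error function. Workers are independent, the full pool meets the accuracy constraint, and $\Delta$ is the two-sided gap of those authors' full paper. The proof covers every confidence $1-\mu\ge\min\{1/2,n^{-n}\}$, and for $\mu\le 1/2$ it replaces $n^2$ by $\min\{n^2,4\}$. For confidence very near zero the statement is false, and a separate argument finds the exact cutoff. We also give a short proof of ex-post monotonicity under fixed tie-breaking.

**Categories and Subject Descriptors:** I.2.6 [Learning]; I.2.11 [Distributed Artificial Intelligence]

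**Keywords:** Crowdsourcing, Confidence Bounds, Bandit Mechanisms

## 1. INTRODUCTION

Consider a clinic that sends each scan to a panel of outside readers and follows the majority opinion. It wants the cheapest panel that is accurate enough, but it does not know how reliable the readers are, and they set their own fees. It can begin by sending every scan to every reader and comparing their answers with the eventual diagnosis. Two questions arise: how long does this expensive phase last, and can a reader obtain more work by raising the fee?

Jain et al. [1] address both questions for their *Constrained Confidence Bound* (CCB) algorithm. Their outline for the exploration bound is built around the optimal set. One argument shows that all cheaper sets are rejected at the upper confidence bounds, and another shows that the optimal set is accepted at the lower ones. The full paper [2] analyzes variants of CCB for error functions with two properties adapted from [3], monotonicity and bounded smoothness.

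We observe that one need not know which set is chosen. The family of feasible sets is constant on a cube around the true qualities. Once both confidence vectors lie in this cube, *any* set proposed at one is accepted at the other. The whole proof is thus a telescoping product and one use of Hoeffding's inequality at one fixed round. Smoothness and Hoeffding's inequality are already present in [1, 2]. The cube is close in spirit to the consistent optimality radius of Huang et al. [4], within which an optimal decision stays constant. Applying that idea to the feasible family removes the optimization problem from the analysis.

## 2. THE MODEL

A pool $\mathcal N$ of $n$ workers is available for $T$ binary tasks. Worker $i$ bids a cost $\hat c_i$ and answers correctly with probability $q_i\in[1/2,1]$, independently across workers and tasks. The true label is revealed after each task. The requester fixes an error threshold $e\in(0,1)$ and a failure probability $\mu\in(0,1)$. Put

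$$\mu'=1-(1-\mu)^{2/n},\qquad L=\ln(1/\mu'),\qquad \kappa=\min\{n,2\}.$$

We regard all answers as drawn in advance. The fraction $\hat q_i(m)$ of the first $m$ tasks that worker $i$ answers correctly is then defined whatever the algorithm does.

### 2.1 The Assured Accuracy Constraint

For $S\subseteq\mathcal N$ and $x\in\mathbb R^n$, sort the coordinates of $x$ in $S$ as $x_{(1)}\le x_{(2)}\le\cdots$, and let

$$f_S(x)=\prod_{j=1}^{\lceil |S|/2\rceil}(1-x_{(j)}),\qquad \mathcal F(x)=\{S: f_S(x)<e\}.$$

Thus $f_\emptyset=1$, and $f_S(q)$ is the quantity $\tilde P(E_{S(q)})$ of [1]. The requester seeks the cheapest member of $\mathcal F(q)$. We assume that $\mathcal N\in\mathcal F(q)$, as in [1], and that

$$\Delta=\min_{S\subseteq\mathcal N}|e-f_S(q)|>0.$$

In [1] the gap is written as $e-f_S(q)$ with $S$ unspecified. The definition above is the authors' own precise version [2, Definition 3.1]. Section 4.1 shows that a gap over feasible sets alone would not suffice.

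Since $0\le f_{\mathcal N}(q)<e<f_\emptyset=1$, we have $\Delta\le\min\{e,1-e\}\le 1/2$. The bound stated in [1, Theorem 1] is

$$B=8n^2L/\Delta^2.$$

## 3. THE CCB ALGORITHM

Let $r_m=\sqrt{L/(2m)}$.

> **ALGORITHM 1: CCB, restated from [1]**
>
> 1. Set $\hat q_i^+=1$ and $\hat q_i^-=1/2$ for all $i$. Give task 1 to all workers.
> 2. For $t=2,\dots,T$:
>    - Let the *candidate* $S$ be the member of $\mathcal F(\hat q^+)$ with least total bid.
>    - If $f_S(\hat q^-)\le e$, give tasks $t,\dots,T$ to $S$ and halt. *(Commit)*
>    - Otherwise give task $t$ to all workers and set $\hat q_i^\pm=\hat q_i(t)\pm r_t$ for all $i$. *(Explore)*

Two details are left open in [1]. We break ties by a fixed order on sets, and we explore if there is no candidate. Theorem 1 depends on neither choice.

Let $N$ be the number of rounds before the algorithm commits, including round 1, with $N=T$ if it never does. The next lemma is the only estimate on the error function that Theorem 1 needs.

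**Lemma 3.1** *If $\|x-q\|_\infty<\Delta/\kappa$, then $\mathcal F(x)=\mathcal F(q)$.*

*Proof.* Let $\delta=\|x-q\|_\infty\le1/2$. Fix $S$, and let $a_1,\dots,a_k$ and $b_1,\dots,b_k$ be the factors of $f_S(q)$ and $f_S(x)$, in order. Moving each entry of a list by at most $\delta$ moves its $j$th smallest entry by at most $\delta$, so $|a_j-b_j|\le\delta$. Also $0\le a_j\le1/2$, and hence $|b_j|\le1$. Therefore

$$|f_S(q)-f_S(x)|=\Big|\sum_{j=1}^k a_1\cdots a_{j-1}(a_j-b_j)\,b_{j+1}\cdots b_k\Big|\le\delta\sum_{j=1}^k2^{1-j}\le\kappa\delta<\Delta .$$

So $f_S(x)$ and $f_S(q)$ lie on the same side of $e$. ∎

## 4. KEY RESULTS

**Theorem 1** *Under the assumptions of Section 2, for every $\mu\in(0,1)$, with probability at least $1-\mu$,*

$$N\le\frac{8\kappa^2}{\Delta^2}\max\{L,1/4\}.$$

*The right side is at most $B$ whenever $1-\mu\ge\min\{1/2,n^{-n}\}$. For $\mu\le1/2$ it equals $8\kappa^2L/\Delta^2$.*

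*Proof.* Let $\ell=\max\{L,1/4\}$ and $m=\lfloor8\kappa^2\ell/\Delta^2\rfloor$. We may assume $m<T$. Since $\kappa^2\ell/\Delta^2\ge1$, we have $m\ge7\kappa^2\ell/\Delta^2\ge 7$. Hence $\rho=\sqrt{\ell/(2m)}$ satisfies $r_m\le\rho$ and $\sqrt{14}\,\rho\le\Delta/\kappa$.

Hoeffding's inequality [5], $P(|\hat q_i(m)-q_i|\ge\varepsilon)\le2\exp(-2m\varepsilon^2)$, gives

$$P\big(|\hat q_i(m)-q_i|\ge\sqrt7\rho\big)\le2\exp(-7\ell)\le2\exp(-3/2)\,\mu'\le\mu'/2 .$$

By independence, $\|\hat q(m)-q\|_\infty<\sqrt7\rho$ with probability at least $(1-\mu'/2)^n\ge(1-\mu')^{n/2}=1-\mu$. On this event, if the loop reaches round $m+1$, then

$$\|\hat q^\pm-q\|_\infty<(\sqrt7+1)\rho<\sqrt{14}\,\rho\le\Delta/\kappa .$$

By Lemma 3.1, $\mathcal F(\hat q^+)=\mathcal F(q)=\mathcal F(\hat q^-)$, and this family is nonempty. The candidate comes from $\mathcal F(\hat q^+)$, so it lies in $\mathcal F(\hat q^-)$ and the algorithm commits. Thus $N\le m$.

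The last two assertions follow from $L\ge1-\mu'=(1-\mu)^{2/n}$. This is at least $\kappa^2/(4n^2)$ under the first hypothesis and at least $1/4$ under the second. ∎

We turn to incentives. The outline for [1, Theorem 2] compares the stopping times of two runs in three cases. It is enough to look at the earlier of the two times. Let $\mathcal A_i$ denote the number of tasks given to worker $i$.

**Theorem 2** *With the conventions of Section 3, CCB is ex-post monotone. That is, for every realization of the answers, every $i$ and every $\hat c_{-i}$,*

$$\hat c_i\le\hat c_i'\ \Longrightarrow\ \mathcal A_i(\hat c_i,\hat c_{-i})\ge\mathcal A_i(\hat c_i',\hat c_{-i}).$$

*Proof.* Run the algorithm with the low bid and with the high bid. If neither run commits, both allocations equal $T$. Otherwise let $t$ be the first round in which either does. The two runs enter round $t$ with the same $\hat q^\pm$, and both have given $i$ the first $t-1$ tasks. Let $S$ and $S'$ be their respective candidates. If $S=S'$, both commit and the allocations agree.

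If $S\ne S'$, we use the standard exchange argument. The total bid of $S$ minus that of $S'$ is at most $0$ under the low bid and at least $0$ under the high bid. The fixed tie-breaking prevents both values from being $0$. So this difference strictly increases with the bid of $i$, which means $i\in S\setminus S'$. If the low run commits at $t$, it gives $i$ all $T$ tasks. If the high run commits at $t$, it gives $i$ only $t-1$ tasks. Either way the inequality holds. ∎

This is the property to which [1] applies the transformation of Babaioff et al. [6] to obtain a truthful mechanism.

### 4.1 The Limits of the Original Statement

Theorems 1 and 2 do not depend on this subsection. It justifies our reading of $\Delta$ and settles the confidence levels below $\min\{1/2,n^{-n}\}$.

**The gap must be two-sided.** Take $e=1/4$, $q=(3/4,1,1)$ and bids $(1,2,3)$. Every feasible set has $e-f_S(q)=1/4$, and using this as the gap would give $B=1152L$. Round 2 explores. In a later round $m+1$, if $|\hat q_1(m)-3/4|<r_m$, then $\{1\}$ is the candidate and is rejected. For $T>B+1$, Hoeffding's inequality and a union bound give $P(N\le B+1)\le2(B+1)\mu'$. This tends to $0$ as $\mu\to0$.

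**The confidence cannot be arbitrarily small.** The exact cutoff depends on whether round 1 counts as exploration, so we give both versions.

**Proposition 3** *Fix $n$ and $\mu$. The bound $P(N-1\le B)\ge1-\mu$ holds on all instances of Section 2 if and only if $32n^2L\ge1$. The bound $P(N\le B)\ge1-\mu$ holds on all such instances if and only if $16n^2L\ge1$.*

Hoeffding's inequality is too weak in this range, so we use a bound of Zubkov and Serov [7]. If $X\sim\mathrm{Bin}(m,p)$, $0<p<1$, and $k$ is an integer with $mp\le k<m$, then

$$P(X\le k)\ge\Phi\big(\sqrt{2mH(k/m,p)}\big).$$

Here $\Phi$ is the standard normal distribution function, and $H(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. Pinsker's inequality gives $H(x,p)\ge2(x-p)^2$.

Apply the bound with $k=\lceil m(p+r_m)\rceil$ to the numbers of right and of wrong answers of worker $i$. The cases $k\ge m$ and $q_i=1$ are trivial. We obtain

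$$P\big(|\hat q_i(m)-q_i|<r_m+1/m\big)\ge2\Phi(\sqrt{2L})-1\ge\sqrt{1-\mu'}.\tag{1}$$

The last step is the classical comparison of a square with its inscribed disc: the disc of radius $\sqrt{2L}$ has standard planar Gaussian measure $1-\exp(-L)$.

*Proof of Proposition 3.* For necessity, take all $q_i=1$, positive bids, $T\ge2$ and $e<1/2$, so that $\Delta=e$. The candidate in round 2 is a singleton and is rejected, so $N\ge2$ surely. As $e\uparrow1/2$ we have $B\to32n^2L$. Thus we can make $B<1$ if $32n^2L<1$, and $B<2$ if $16n^2L<1$.

For sufficiency, assume $32n^2L\ge1$. Since $B\ge32n^2L$, it is enough to show that $N\le\max\{B,2\}$ with probability at least $1-\mu$. We may assume $T>\max\{B,2\}$. We may also assume $e<1/2$, as otherwise round 2 commits.

Suppose $B\ge\sqrt8\,\kappa/\Delta$. Then $m=\lfloor B\rfloor$ is at least $5$, so $m\ge5B/6$ and

$$2r_m+1/m\le0.55\,\Delta/n+0.43\,\Delta/\kappa<\Delta/\kappa .$$

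By (1) and independence, both vectors $\hat q(m)\pm r_m$ lie in the cube of Lemma 3.1 with probability at least $1-\mu$. On that event $N\le m$, as in Theorem 1.

Suppose instead $B<\sqrt8\,\kappa/\Delta$, that is, $\sqrt8\,n^2L<\kappa\Delta$. Then

$$e\ge\Delta>\sqrt8\,nL\ge\sqrt L/2=r_2 .$$

If everyone answers the first two tasks correctly, the updated bounds are $\hat q_i^\pm=1\pm r_2$. A candidate then exists, and every nonempty $S$ has $f_S(\hat q^-)\le r_2<e$, so $N\le2$. This event has probability $\prod_iq_i^2$, while $1-\mu\le L^{n/2}$. It remains to check that $q_i^2\ge\sqrt L$.

- For $n\ge3$, we have $L<1/(9\sqrt8)<1/16\le q_i^4$.
- For $n\le2$, we have $1-\min_iq_i=f_{\mathcal N}(q)\le e-\Delta$, so $q_i^2\ge(1/2+\Delta)^2\ge2\Delta>\sqrt L$. ∎

## 5. SUMMARY AND FUTURE WORK

CCB commits no later than the round in which its two confidence vectors agree about which sets are feasible. This observation yields the exploration bound of [1] under the two-sided gap, and it removes the quadratic growth in $n$ for $\mu\le1/2$. The proof of Theorem 1 allows any rule that picks the candidate from $\mathcal F(\hat q^+)$, so it also covers approximate cost minimization.

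We have not addressed whether the committed set is optimal. That question concerns the confidence intervals at a random time, whereas our argument looks at a fixed one. It would also be interesting to find the best constant in Theorem 1.
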